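# Client Turnover and Curvature Set the Sync Time of Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of global rounds needed in hierarchical federated learning (HFL) is determined, up to logarithmic factors, when clients hold i.i.d. data and may be moved between groups. Suppose that every loss has curvature between $-\ell$ and $L$, let $\kappa=L/\ell$, and let $h$ clients change group per global round on average. Centralized accelerated descent reaches an $\varepsilon$-stationary point from an initial gap $\Delta$ in about $H=\sqrt{L\ell}\,\Delta/\varepsilon^2$ steps. It is shown that $\widetilde\Theta(H/\sqrt{\kappa+h})$ global rounds are necessary and sufficient. This holds once $H$ exceeds the number of clients, and for $\kappa+h$ up to the group size, both within logarithmic factors. The sync time therefore need not exceed about $\sqrt{\kappa+h}$ local iterations, however large the groups are.

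The lower bound covers all randomized algorithms and all data-dependent association rules, and it holds in polynomial dimension. Its losses identify which clients work together and then switch those clients off.

## I. Introduction

In HFL, clients report to local parameter servers (LPSs), which report to a global parameter server (GPS). Local iterations are fast and global rounds are slow. Ali and Arafa [1] let each group train for a wall-clock *sync time* $S$ between global rounds. They prove convergence for smooth non-convex losses with i.i.d. client data and no similarity assumption. Their bound does not identify the best $S$, so they study it experimentally, together with the number of groups and the association of clients to groups.

**Challenges and Related Work.** Minimax rates are known up to logarithms in several models where each oracle call uses a new sample [2], [3]. In HFL, however, a group queries the same clients throughout training.

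For fixed datasets, local work saves communication if local and global Hessians are uniformly close [4]–[7]. Random sampling is the usual justification: a group of $n$ i.i.d. clients has Hessian error $\widetilde O(L/\sqrt n)$ at any fixed point. A footnote in [5] suggests that this also holds along the optimization path. The difficulty is that the path depends on the group's data.

The closest lower bounds are for convex losses. Those of Arjevani and Shamir [8] explicitly do not cover random partitions. Lee et al. [9] give nearly matching bounds for random partitions. Their lower bound restricts the algorithm, and their method discards each sampled index after one use. Random grouping [10] and client mobility [11] have been studied in HFL through upper bounds for particular methods.

**Contributions.** We answer the following question.

> *How many steps of centralized training can one global round replace?*

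- We prove that no algorithm needs fewer than $\widetilde\Omega(H/\sqrt{\kappa+h})$ global rounds. This is the main result. It allows unlimited messages, any polynomial amount of local work, and adaptive re-association.
- We give an algorithm that attains this bound with $\widetilde O(\sqrt{\kappa+h})$ local iterations per round.
- We deduce the minimax training time when the global delay dominates.

Several ingredients come from earlier work. The lower bound uses hidden chains [13], orthogonal pieces for different components [14], the tracing idea of adaptive data analysis [15], [16], exponential weights [17], and smooth extension by convex envelopes [18]. The algorithm uses corrected local objectives [4], variance reduction [19], [20], stability [21], a sampling rule from [9], and randomly shifted rounding to reuse randomness [22], [23].

**Notation and Organization.** Norms are Euclidean and $[m]=\{1,\dots,m\}$. The letter $C$ denotes universal constants that may change between occurrences. Tildes hide logarithmic factors. Section II gives the model and algorithm, Section III states the results, and Sections IV and V discuss them. All proofs are in the appendices.

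## II. System Model

There are $N$ clients with losses $F_1,\dots,F_N:\mathbb R^d\to\mathbb R$. The global loss is
$$f=\frac1N\sum_{j=1}^N F_j .$$
There are at most $N$ LPSs, and each serves at most $n\le N/2$ clients. The initial association is fixed before the data are drawn, and it gives group 1 exactly $n$ clients.

Training consists of $\mathcal U$ global rounds. Within a round, each LPS sends points to its clients and receives exact values and gradients. One parallel exchange is a *local iteration*. A query may depend on shared randomness, on all earlier rounds, and on the answers that this LPS has received in the current round.

After each round, the GPS shares all transcripts and may choose a new association based on them. A *handover* is one client changing its LPS. Whatever answers it receives, an algorithm makes at most $h\,\mathcal U$ handovers and queries each client at most $Q$ times. It *succeeds* if its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$.

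As in [1], local iteration $l$ of group $i$ in round $u$ takes a random time $\tau^u_{i,l}$. The global exchange, including handovers, takes time $\tau_g^u$. Delays are independent of the losses, and training must end by the system time $T$.

| Symbol | Definition |
|---|---|
| $N,\ n$ | Number of clients; capacity of an LPS |
| $\mathcal U,\ h$ | Global rounds; average handovers per round |
| $Q$ | Queries allowed per client |
| $\kappa=L/\ell$ | Ratio of the two curvature bounds |
| $H=\sqrt{L\ell}\,\Delta/\varepsilon^2$ | Steps of centralized accelerated descent, up to logarithms [12] |

Our algorithm has two subroutines. For $\lambda\in[\ell,2L]$ and a batch $\xi_1,\dots,\xi_m$ of clients in group 1, $\mathrm{Solve}_\lambda(x,v,y)$ runs $\lceil C\sqrt{L/\lambda}\log(4L/\lambda)\rceil$ steps of Nesterov's method from $x$ on
$$z\mapsto\frac1m\sum_{i=1}^m\big[F_{\xi_i}(z)-\langle\nabla F_{\xi_i}(x),z\rangle\big]+\langle v,z\rangle+\lambda\|z-y\|^2. \tag{1}$$
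Each step is one local iteration.

The subroutine $\mathrm{Prox}_\lambda(y)$ starts from $x=y$ and repeats $x\leftarrow\mathrm{Solve}_\lambda(x,\nabla f(x),y)$ for $J=\lceil C\log(dN(1+H))\rceil$ batches, each of size $\lceil180L/\lambda\rceil$. Each repetition takes two global rounds.

**Algorithm 1.** Set $y_0=0$ and take $P=\lceil850\lambda\Delta/\varepsilon^2\rceil$ steps in one of two modes.

1. *Static mode* ($h<800\kappa$). Set $\lambda=\max\{\ell,400JL/n\}$. If $\lambda>L$, run global gradient descent instead and return the iterate with the smallest gradient. Otherwise, draw $J$ batches once from group 1, by the rule in Appendix C. Using these same batches at every step, set
$$y_{p+1}=\mathrm{Round}_p(\mathrm{Prox}_\lambda(y_p)).$$
Here $\mathrm{Round}_p$ rounds down to a grid of mesh $w=\sqrt{\Delta/(2LdP)}$ with a new uniform shift.
2. *Turnover mode* ($h\ge800\kappa$). Set $\lambda=2\ell$ and $K=\lfloor\sqrt{h/(800\kappa)}\rfloor$. Before every $K$ steps, reset $v_p=\nabla f(y_p)$. Then draw $2K$ batches of size $\lceil180\kappa K\rceil$, uniformly with replacement from all clients, and swap them into group 1. Each step uses two batches:
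$$y_{p+1}=\mathrm{Solve}_\ell(y_p,v_p,y_p),\qquad v_{p+1}=v_p+\operatorname{avg}_\xi\big[\nabla F_\xi(y_{p+1})-\nabla F_\xi(y_p)\big].$$
3. Output $\mathrm{Prox}_\lambda(y_p)$ for a uniform $p\in\{0,\dots,P-1\}$. In turnover mode, swap in a new batch for each repetition of this call.

## III. Main Results

**Assumption 1** (*Curvature*). Every loss is $L$-smooth, and $F_j+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$.

**Assumption 2** (*I.i.d. Clients*). The losses are independent draws from one distribution.

**Assumption 3** (*Initial Gap*). With probability at least $0.99$, $f(0)-\inf f\le\Delta$.

The choice $\ell=L$ allows all smooth losses. Unlike [1], we place no bound on the gradients. The following lemma is the basis of both modes (the proof is in Appendix B).

**Lemma 1.** Fix the losses and $\lambda\in[\ell,2L]$. Let $\phi(z)=f(z)+\langle v-\nabla f(x),z\rangle+\lambda\|z-y\|^2$. If the batch consists of $m\ge180L/\lambda$ independent uniform indices, then $x^+=\mathrm{Solve}_\lambda(x,v,y)$ satisfies
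$$\mathbb E\phi(x^+)-\min\phi\le\tfrac12\big(\phi(x)-\min\phi\big).$$

The two theorems are proved in Appendices C and D.

**Theorem 1 (Achievability).** Let $\kappa+h\le n$. Under Assumptions 1–3, Algorithm 1 succeeds with probability at least $3/4$. It uses
$$O\!\left(\frac{J^2H}{\sqrt{\kappa+h}}+J\right)$$
global rounds. Each has $O(\sqrt{\kappa+h}\,\log2\kappa)$ local iterations and at most $h$ handovers.

**Theorem 2 (Converse).** There is a universal $C$ with the following property. Suppose that
$$\kappa+h\le\frac{N}{C\log^2N},\qquad CN\log^2Q\le H\le Q,\qquad d\ge Q^C .$$
For every randomized algorithm with
$$\mathcal U\le\frac{H}{C\sqrt{\kappa+h\log N}\,\log Q},$$
there is a distribution satisfying Assumptions 1–3 on which it succeeds with probability at most $1/50$.

**Remark 1.** When $h\ge\kappa$, the theorems give the trade-off
$$(\text{global rounds})\times(\text{total handovers})=\widetilde\Theta(H^2).$$
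Turnover mode does not use Assumption 2. Once $h\ge800\kappa$, i.i.d. data are therefore as hard as arbitrary data, up to logarithms.

**Remark 2.** Take $h=0$ and $\ell=L$, and regard each data point as a client. Theorem 2 then rules out the $\widetilde O(H/\sqrt n)$ rounds that pointwise Hessian concentration would suggest. Polynomial dimension matters here, because that concentration bound contains $\log d$. Results that assume uniform similarity, including the theorems of [5], are unaffected.

**Remark 3.** Some lower bound on $H$ is unavoidable. While group 1 still has unused clients, turnover mode can draw its batches by the static rule and needs no handovers.

**Corollary 1 (Training Time and Sync Time).** Assume the hypotheses of both theorems, with $H$ large, $Q\ge H^2$, and $d$ polynomial in $H$. The minimax number of rounds for success probability $2/3$ is
$$\widetilde\Theta\big(H/\sqrt{\kappa+h}\big).$$
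Suppose also that $\tau_g^u\ge c_g$, $\mathbb E\tau_g^u=O(c_g)$ and $\mathbb E\max_i\tau^u_{i,l}\le\bar\tau$, with $c_g\ge\bar\tau\sqrt{\kappa+h}$. With at most $h$ handovers per round, the minimax system time is
$$T=\widetilde\Theta\big(c_gH/\sqrt{\kappa+h}\big).$$
It is attained with local training periods of expected length $S=\widetilde O(\bar\tau\sqrt{\kappa+h})$.

## IV. Discussion

We report no experiments. In the range of Corollary 1, the theorems give worst-case answers to the three design questions examined in [1].

**Sync Time.** Beyond about $\sqrt{\kappa+h}$ exact-gradient iterations, a longer sync time gains at most a polylogarithmic factor. This remains true however slow the GPS is.

**Number of Groups.** Enlarging the groups beyond $\kappa+h$ clients does not reduce the number of rounds, up to logarithms.

**Client Association.** Clustering clients by their data cannot replace turnover. Uniformly random handovers are optimal, up to logarithms, among all adaptive rules.

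## V. Conclusion

One global round can replace about $\sqrt{L/\ell+h}$ centralized steps, and no more. The hard dimension is a large polynomial, and the smallest dimension in which this law holds remains open. Our matching algorithm uses exact client gradients, so the trade-off under additional gradient noise is also open.

## Appendix A: Preliminaries

Auxiliary symbols are local to each appendix. Bounds on second derivatives hold almost everywhere. A function is *$a$-weakly convex* if adding $\frac a2\|\cdot\|^2$ makes it convex. We use four standard facts.

- **(P1)** If random convex $L'$-smooth functions $\phi_\xi$ have mean $\phi$ with minimizer $z^*$, then $\mathbb E\|\nabla\phi_\xi(z)-\nabla\phi_\xi(z^*)\|^2\le2L'(\phi(z)-\phi(z^*))$ [19].
- **(P2)** For a $\mu$-strongly convex, $L'$-smooth function, Nesterov's method shrinks the squared distance to the minimizer by a factor $\delta$ in $O(\sqrt{L'/\mu}\log(2L'/(\mu\delta)))$ steps [24].
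- **(P3)** If $\Pi$ projects onto a closed convex cone, then $\|\Pi\zeta\|^2$ has gradient $2\Pi\zeta$. Hence, where $\rho=\|\Pi\zeta\|>0$, its gradient has norm one and its Hessian has norm at most $1/\rho$.
- **(P4)** If $A$ and $-A$ are both $a$-weakly convex, then $A$ is $a$-smooth.

**Lemma 2** (cf. [18]). Let $A_i\ge-C_1$ be $C_0$-smooth functions with marked points $x_i$. Suppose that for every $i,i'$, some $C_0$-smooth function matches the value and gradient of $A_i$ at $x_i$ and of $A_{i'}$ at $x_{i'}$. Then one $C_0$-smooth function $A\ge-C_1$ matches all of them.

*Proof.* Define
$$q_i^\pm(x)=A_i(x_i)+\langle\nabla A_i(x_i),x-x_i\rangle\pm\tfrac{C_0}2\|x-x_i\|^2 .$$
The hypothesis gives $q_i^-\le q_{i'}^+$. Let $A$ be the largest $C_0$-weakly convex minorant of $U=\inf_iq_i^+$. Then $A\ge-C_1$ and $q_i^-\le A\le q_i^+$, which gives the required values and gradients.

Since $-U$ is $C_0$-weakly convex, for each $e$ the function $\frac12(A(x+e)+A(x-e))-\frac{C_0}2\|e\|^2$ is a $C_0$-weakly convex minorant of $U$. It is therefore at most $A$. Thus $-A$ is $C_0$-weakly convex, and (P4) applies. ∎

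**Lemma 3.** Let $\mathcal X\subset[0,W]^D$ and $0<\delta<1$. There are at most $(D+1)(W/\delta+2)^D$ points $z\in\mathcal X$, and smooth functions $\varphi_z\ge0$ summing to one on $\mathcal X$, with these properties:

- At most $D+1$ of the functions are nonzero near any point.
- $\varphi_z(\theta)>0$ implies $\|z-\theta\|_\infty\le\delta$.
- Their first two derivatives are bounded by $(2D/\delta)^C$.

*Proof.* Take $D+1$ cubic grids of mesh $\delta$, shifted by multiples of $\frac\delta{D+1}(1,\dots,1)$. A coordinate is at distance less than $\frac{\delta}{2(D+1)}$ from a cell boundary for at most one grid. So every point keeps this distance in all coordinates for some grid.

Give each cell a product bump that vanishes near its boundary and equals one at this distance or more. The bumps sum to at least one; divide them by their sum. Keep the cells that meet $\mathcal X$, and choose a point of $\mathcal X$ in each. ∎

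## Appendix B: Proof of Lemma 1

The objective (1) is an average of i.i.d. functions $\psi_i$ with mean $\phi$. Each is $\lambda$-strongly convex and $5L$-smooth. Write $\phi^*=\phi(z^*)=\min\phi$ and $\Gamma=\phi(x)-\phi^*$. Since $\nabla\psi_i(x)=\nabla\phi(x)$,
$$\nabla\psi_i(z)=[\nabla\psi_i(z)-\nabla\psi_i(z^*)]-[\nabla\psi_i(x)-\nabla\psi_i(z^*)-\nabla\phi(x)].$$
The second bracket is centered, so (P1) gives $\mathbb E\|\nabla\psi_i(z)\|^2\le20L(\phi(z)-\phi^*+\Gamma)$.

Let $\hat z$ minimize $\sum_{i\le m}\psi_i$. Add an independent copy $\psi_{m+1}$, and let $\tilde z$ minimize the enlarged sum. Strong convexity gives $\|\hat z-\tilde z\|\le\|\nabla\psi_{m+1}(\hat z)\|/(m\lambda)$. By convexity,
$$\psi_{m+1}(\hat z)-\psi_{m+1}(\tilde z)\le\|\nabla\psi_{m+1}(\hat z)\|^2/(m\lambda).$$
Symmetry gives $\mathbb E\psi_{m+1}(\tilde z)\le\phi^*$. Thus $X=\mathbb E\phi(\hat z)-\phi^*$ satisfies $X\le(X+\Gamma)/9$, so $X\le\Gamma/8$. It follows that $\mathbb E\|x-\hat z\|^2\le5\Gamma/\lambda$.

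By (P2), $\|x^+-\hat z\|^2\le\frac{\lambda}{100L}\|x-\hat z\|^2$. Smoothness gives
$$\phi(x^+)-\phi^*\le2(\phi(\hat z)-\phi^*)+5L\|x^+-\hat z\|^2 .$$
The right side has expectation at most $\Gamma/2$. ∎

## Appendix C: Proof of Theorem 1

By exchangeability, we may fix the list of losses and assign it to the clients by a uniform permutation. Assume $f(0)-\inf f\le\Delta$.

Let $\mathrm{prox}(y)$ minimize $f+\lambda\|\cdot-y\|^2$, and let $\Gamma(y)$ be $f(y)$ minus this minimum. Strong convexity gives
$$\|\nabla f(\mathrm{prox}(y))\|^2=4\lambda^2\|y-\mathrm{prox}(y)\|^2\le8\lambda\Gamma(y).$$
For $y$ independent of the batches, Lemma 1 and $2^J\ge4\kappa^2$ then give
$$\mathbb E\|\mathrm{Prox}_\lambda(y)-\mathrm{prox}(y)\|^2\le2^{1-J}\Gamma(y)/\lambda,\qquad\mathbb E\|\nabla f(\mathrm{Prox}_\lambda(y))\|^2\le17\lambda\Gamma(y). \tag{2}$$
If $\sum_{p<P}\mathbb E\Gamma(y_p)\le5\Delta$, Markov's inequality bounds the failure probability of the output step by $1/10$.

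**Static mode.** We have $\lambda\le400J\ell$, since $\kappa\le n$. If $\lambda>L$, gradient descent needs $O(1+\lambda\Delta/\varepsilon^2)$ rounds, as required. So let $\lambda\le L$. The $J$ batches then contain at most $n$ indices in total.

Draw each index as follows. Repeat each previously drawn client with probability $1/N$. Otherwise take the next unused client of group 1. The resulting losses are independent and uniform over the whole list.

Define the ideal sequence by $y_0^*=0$ and $y^*_{p+1}=\mathrm{Round}_p(\mathrm{prox}(y_p^*))$. It depends only on $f$ and the shifts, so it is independent of the batches. Let $g=\nabla f(\mathrm{prox}(y^*_p))$. The proximal step lowers $f$ by $\Gamma(y_p^*)+\|g\|^2/(4\lambda)$. Rounding raises it by at most $\|g\|^2/(4\lambda)+2Lw^2d$. Therefore $\sum_p\Gamma(y_p^*)\le2\Delta$.

A shifted grid separates $x$ and $x'$ with probability at most $\sqrt d\|x-x'\|/w$. By (2), the probability that $\mathrm{Prox}_\lambda(y_p^*)$ and $\mathrm{prox}(y_p^*)$ round differently for some $p$ is at most
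$$d\,(2^{3-J}P^3\kappa)^{1/2}\le1/10 .$$
Outside this event, $y_p=y_p^*$ for all $p$. The number of rounds is $O(JP)=O(J^2H/\sqrt\kappa+J)$.

**Turnover mode.** Let $m=\lceil180\kappa K\rceil$. A phase of $K$ steps needs at most $4mK\le h$ handovers. Put $e_p=v_p-\nabla f(y_p)$, and let $\Gamma_p$ be the gap at $y_p$ of $f+\langle e_p,\cdot\rangle+\ell\|\cdot-y_p\|^2$. Lemma 1 and Young's inequality give
$$\mathbb E[f(y_{p+1})-f(y_p)]\le-\tfrac12\mathbb E\Gamma_p+\frac{\mathbb E\|e_p\|^2}{4\ell},\qquad\Gamma(y_p)\le\Gamma_p+\frac{\|e_p\|^2}{4\ell}.$$

Within a phase, $e_p$ is a martingale started at zero. Applying (P1) at $y_p$ and at $y_{p+1}$ bounds the expected squared increment by $30L\,\mathbb E\Gamma_p/m$. Hence
$$\sum_p\frac{\mathbb E\|e_p\|^2}{4\ell}\le\frac{30\kappa K}{4m}\sum_p\mathbb E\Gamma_p\le\frac14\sum_p\mathbb E\Gamma_p .$$
Telescoping yields $\sum_p\mathbb E\Gamma_p\le4\Delta$, and so $\sum_p\mathbb E\Gamma(y_p)\le5\Delta$. The number of rounds is $O(P/K+J)=O(H/\sqrt h+J)$.

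In both modes the total failure probability is at most $0.21$. The number of local iterations follows from the definition of $\mathrm{Solve}$. ∎

## Appendix D: Proof of Theorem 2

The hard loss is a chain of stages. Passing a stage requires gradients from almost all of $B$ cohorts of clients. These gradients identify the clients that supplied them. The loss records this information, infers the grouping, and switches off the active group's clients. We work at unit scale and rescale at the end.

### D.1. Types and Memory

Set $B=\lceil\kappa+h\log N\rceil$, $m=N/B$ and $M=100N^2$. By hypothesis, $m$ is at least a large multiple of $\log N$. Each client draws a uniform *type* $(b,j)\in[B]\times[M]$, and $b$ is its *cohort*. By Chernoff and union bounds, with probability at least $0.99$ the draw is *regular*: all types are distinct, and every cohort has between $0.9m$ and $1.1m$ clients.

A *guess* labels at most $1.1m$ indices of $[M]$ by elements of $[N]\cup\{*\}$, with at most $m/16000$ stars. A label in $[N]$ is *light* if at most $0.6m$ indices carry it. Each guess defines a matrix
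$$P_{ij}=\mathbf 1\{i\text{ has a light label}\}\big(\mathbf 1\{j\text{ has the label of }i\}-\tfrac34\big)+2\cdot\mathbf 1\{j\text{ has label }*\}.$$
There are $\exp(O(m\log N))$ guesses, and the empty guess has $P=0$.

A *memory* is $\theta=(\pi_b,Z_b)_{b\le B}\in\mathbb R^D$, where $D=B(M+M^2)$. Here $\pi_b$ is a probability vector on $[M]$, and $Z_b$ is a nonnegative $M\times M$ matrix. In cohort $b$, weight the guesses in proportion to $\exp(\langle P,Z_b\rangle/1600)$. Call $j$ *open* if the weighted mean of $(\pi_b^\top P)_j$ is at most $1/400$.

By Markov's inequality, the first part of $P$ gives a positive mean for at most $0.8m$ indices. The second part gives a mean above $1/400$ for at most $0.05m$ indices. So for a regular draw and any memory,
$$\text{every cohort has at least }m/20\text{ open clients.} \tag{3}$$

A *move* $q=(q_b)$ consists of nonnegative vectors supported on open indices, with masses $\alpha_b\le1$. It produces the memory $\theta\oplus q$ given by
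$$\pi_b\leftarrow(1-\alpha_b)\pi_b+q_b,\qquad Z_b\leftarrow Z_b+\pi_bq_b^\top .$$
Define the convex potential
$$\Phi(\theta)=1600\sum_b\log\sum_{\text{guesses}}\exp(\langle P,Z_b\rangle/1600).$$
Using $|\pi_b^\top Pq_b|\le2$ and $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\Phi(\theta\oplus q)\le\Phi(\theta)+B/200. \tag{4}$$

The stages $t=0,\dots,\bar t$ are divided into *epochs* of length $W=\lceil C_2m\log N\rceil$. Here $C_2$ is a large constant, and $\bar t\le Q$ is a multiple of $W$. Stage $t$ has *position* $\sigma=t\bmod W$ and its own finite set $\mathcal Z_t$ of *states*.

If $\sigma=0$, the only state is the *root*, with uniform $\pi_b$, with $Z_b=0$, and with $\varphi_{\rm root}\equiv1$. Otherwise, apply Lemma 3 with mesh $1/(1200M^2)$ to the convex set of memories whose matrix entries are at most $\sigma$.

### D.2. The Losses

Choose small universal constants in the order $\beta$, $\gamma=\beta/240$, $\beta'$, $\nu$. Each of $\beta'$ and $\nu$ is sufficiently small in terms of its predecessors. For a large constant $C_3$, set
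$$K=NQ(D+1)+1,\quad\lambda=\frac\nu{\sqrt{KB}},\quad c_0=N^{C_3},\quad\eta=\frac{\lambda}{2(1+(K+M)c_0^2)}.$$
Let $k=O(\log Q)$ be the least positive integer with $2^{1-k}c_0\le K^{-1/2}$. Put $c_l=2^{-l}c_0$ for $l<k$, and $c_k=0$.

The variable $x$ consists of *chain blocks* $x_{t,l}$ for $0\le l\le k$, and *signature blocks* $w_{t,b}$ for $b\le B$. All blocks lie in $\mathbb R^{d_0}$. Write $x_t$ and $w_t$ for the two collections at stage $t$.

A bar over a block denotes smooth radial clipping. This map is the identity on the ball of radius 2, takes values in the ball of radius 3, is 1-Lipschitz, and has second derivative at most $C$.

A *key family with coefficient $c$* consists of vectors $g_i=cv_*+v_i$, where the $v$'s are independent $\mathcal N(0,I/d_0)$. We draw the following independent families.

- Block $x_{t,l}$ has a family $(g_{t,l,z})_{z\in\mathcal Z_t}$ with coefficient $c_l$.
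- Block $w_{t,b}$ has, for each $z\in\mathcal Z_t$, a family $(g_{z,b,j})_j$ with coefficient 1. It is indexed by the $j$ that are open at $z$ in cohort $b$.

Let $\mathcal E$ be the event that, in every block, any collection of at most $(M+1)\lceil50/\lambda^2\rceil$ of the $v$'s has Gram matrix within $\nu$ of the identity in operator norm. There are $\exp(Q^{O(1)})$ vectors. A union bound on pairwise inner products gives $\Pr(\mathcal E)\ge0.995$ for some $d_0=Q^{O(1)}$. We define the losses on $\mathcal E$.

Call $y$ *blind outside* a subset $I$ of a family if
$$\langle g_i,y\rangle\le\frac{c^2}{1+|I|c^2}\sum_{i'\in I}\langle g_{i'},y\rangle+\eta\qquad\text{for all }i\notin I. \tag{5}$$

**The amplifier.** Keys are nearly parallel in block $0$ and nearly orthogonal in block $k$. The following term passes a state from the first block to the last. For vectors indexed by $\mathcal Z_t$, put
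$$\langle p,q\rangle_l=c_l^2\Big(\sum_zp_z\Big)\Big(\sum_zq_z\Big)+\sum_zp_zq_z,\qquad G_lp=\sum_zp_zg_{t,l,z}.$$
On supports of size at most $2K$,
$$\tfrac12\|p\|_{l-1}\le\|p\|_l\le\|p\|_{l-1},\qquad|\langle G_lp,G_lq\rangle-\langle p,q\rangle_l|\le\nu\|p\|_l\|q\|_l. \tag{6}$$
For $\mathcal S\subset\mathcal Z_t$ with $|\mathcal S|\le2K$, define
$$A_t^{\mathcal S}=\min_{p_l\in\mathbb R_+^{\mathcal S},\ \|p_l\|_l\le1}\ \sum_{l=0}^k\Big[\tfrac12\|p_l\|_l^2-\langle G_lp_l,\bar x_{t,l}\rangle+\lambda\sum_zp_{l,z}\Big]-\frac14\sum_{l=1}^k\langle p_{l-1},p_l\rangle_l .$$
By (6), the objective is $\frac12$-strongly convex in the product of these norms. The gradient in $\bar x_t$ is therefore 3-Lipschitz. Its blocks are $-G_lp_l$, each of norm at most $1.1$. Clipping acts blockwise, so $A_t^{\mathcal S}$ is $C$-smooth in $x_t$. Also $A_t^{\mathcal S}\ge-4(k+1)$.

Call $(x_t,\mathcal S)$ *admissible* if $|\mathcal S|\le K$ and every $\bar x_{t,l}$ is blind outside $\mathcal S$. For such a pair, let $p$ be the minimizer and let $\mu_l\ge0$ be the multipliers of the norm constraints. With $p_{-1}=p_{k+1}=0$, the optimality conditions give $D_l(z)\ge0$ on $\mathcal S$, where
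$$D_l(z)=(1+\mu_l)\langle p_l,e_z\rangle_l-\langle g_{t,l,z},\bar x_{t,l}\rangle-\tfrac14\langle p_{l-1},e_z\rangle_l-\tfrac14\langle p_{l+1},e_z\rangle_{l+1}+\lambda .$$

Put $\vartheta_l=c_l^2/(1+|\mathcal S|c_l^2)$. If $q$ is supported on $\mathcal S$ and $z\notin\mathcal S$, then
$$\langle q,e_z\rangle_l=\vartheta_l\sum_{z'\in\mathcal S}\langle q,e_{z'}\rangle_l .$$
Combining this with (5), $\vartheta_{l+1}\le\vartheta_l$ and $p_{l+1}\ge0$, we get for $z\notin\mathcal S$
$$D_l(z)\ge\vartheta_l\sum_{z'\in\mathcal S}(D_l(z')-\lambda)+\lambda-\eta\ge\frac{\lambda}{1+|\mathcal S|c_l^2}-\eta>0. \tag{7}$$

Thus enlarging $\mathcal S$ changes neither the minimizer, the value, nor the gradient at $x_t$. Any two admissible pairs are therefore matched by $A_t^{\mathcal S\cup\mathcal S'}$. Lemma 2 supplies one $C$-smooth function $A_t\ge-4(k+1)$ that matches all admissible pairs.

**Signatures.** Fix a smooth nondecreasing $\chi$ that is $0$ below $1/2$ and $1$ above $1$. For $z\in\mathcal Z_t$, define
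$$a_z=(\langle g_{t,k,z},\bar x_{t,k}\rangle-\lambda)_+,\qquad s_{z,b,j}=\langle g_{z,b,j},\bar w_{t,b}\rangle-\lambda .$$
States with $a_z=0$ contribute nothing to the sums below.

Let $\zeta_{z,b}$ list the inner products of $\bar w_{t,b}$ with the $v$'s of family $(z,b)$, with $\lambda$ subtracted from the coordinate $*$. Then $s_{z,b,j}=\langle e_*+e_j,\zeta_{z,b}\rangle$. Project $\zeta_{z,b}$ onto the cone generated by the vectors $e_*+e_j$. Write the projection as $\sum_jp_j(e_*+e_j)$, its norm as $\rho_{z,b}$, and $\bar p=\sum_jp_j$. Dropping the indices $z,b$, optimality gives
$$p_j=(s_j-\bar p)_+,\qquad\rho^2=\bar p^2+\|p\|^2 .$$
Since $\|p\|^2\le\bar p\|p\|_\infty$, we have $\bar p\le\rho\le\bar p+\frac12\|p\|_\infty$. For $\rho>0$, it follows that
$$\max_js_j-\rho\ge\tfrac12\|p\|_\infty\ge\rho/(3M). \tag{8}$$

Define a move $q_z$ and its weight $\omega_z$ by
$$\alpha_{z,b}=\chi\Big(\frac{\sqrt B\rho_{z,b}}{\gamma a_z}\Big),\qquad q_{z,b,j}=\alpha_{z,b}\frac{(s_{z,b,j}-\rho_{z,b})_+^2}{\sum_{j'}(s_{z,b,j'}-\rho_{z,b})_+^2},$$
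$$\alpha_z=\frac1B\sum_b\alpha_{z,b},\qquad\omega_z=a_z^2\,\chi(24\alpha_z-22.5),$$
with $q_{z,b}=0$ when $\alpha_{z,b}=0$. Note that $\omega_z>0$ requires $\alpha_z>23/24$, and that $\omega_z=a_z^2$ when $\alpha_z\ge47/48$.

Average the resulting memories:
$$\Omega_t=\sum_z\omega_z,\qquad\theta_t=\Omega_t^{-1}\sum_z\omega_z\,(z\oplus q_z).$$
The *entry term* of the next stage is
$$E_{t+1}=-\beta'\chi(4\Omega_t)\sum_{z\in\mathcal Z_{t+1}}\varphi_z(\theta_t)\,\langle g_{t+1,0,z},\bar x_{t+1,0}\rangle/c_0 .$$
It is zero when $\Omega_t=0$. The term $E_0$ uses the root, with the gate $\chi(4\Omega)$ replaced by 1. Averaging and rounding ensure that an entry term involves at most $D+1$ states at any point. This is what keeps the dimension polynomial.

**Private terms.** Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, equal to the identity on $[-1,1]$, and constant on $[2,\infty)$. Put $\ell_0=\sqrt{B/\kappa}$ and $L_0=\sqrt{B\kappa}$. Type $(b,j)$ has the terms
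$$Y_t^{b,j}=-\beta\ell_0\sum_{z\in\mathcal Z_t:\ j\text{ open at }(z,b)}a_z^2\,\psi(\sqrt\kappa\,s_{z,b,j}/a_z)$$
and the loss
$$F^{b,j}(x)=\tfrac12\|x\|^2+\sum_{t\le\bar t}(A_t+E_t)+\sum_{t<\bar t}\Big(Y_t^{b,j}+\frac{L_0}2\|w_{t,b}\|^2\Big).$$

### D.3. Curvature and Initial Gap

Near any point, only states with $\langle g_{t,k,z},\bar x_{t,k}\rangle>\lambda/2$ can have $a_z>0$. On $\mathcal E$ there are fewer than $\lceil50/\lambda^2\rceil$ of these. Their vectors are nearly orthonormal, and $\sum_za_z^2\le10$. We may therefore differentiate in the coordinates $(a_z,\zeta_{z,b})$ at the cost of a constant factor. Different states use disjoint coordinates.

**Entry terms.** Fix $z$ with $a=a_z>0$. Wherever $\alpha_{z,b}$ is not locally constant, $\rho_{z,b}$ is of order $\gamma a/\sqrt B$. By (P3), each of its first two derivatives costs a factor $C_\gamma/a$ if taken in $a$, and $C_\gamma\sqrt B/a$ if taken in $\zeta_{z,b}$. Here $C_\gamma$ depends only on $\gamma$.

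Each $\zeta_{z,b}$ enters only one term of the average $\alpha_z$. Hence the gradient and Hessian of $\alpha_z$ have norms at most $C_\gamma/a$ and $C_\gamma/a^2$. The value, gradient and Hessian of $\omega_z$ are then bounded by $C_\gamma a^2$, $C_\gamma a$ and $C_\gamma$. In particular, its gradient is Lipschitz across $a=0$. By (8), the same bounds hold for $\omega_z(z\oplus q_z)$ with $N^C$ in place of $C_\gamma$.

So the first two derivatives of $\Omega_t$ are bounded by $C_\gamma$, and those of $\theta_t$ are bounded by $N^C$ wherever $\Omega_t\ge1/8$. Since $\sum_z\varphi_z(\theta_t)=1$,
$$E_{t+1}=-\beta'\chi(4\Omega_t)\Big[\langle v_*,\bar x_{t+1,0}\rangle+\frac1{c_0}\sum_z\varphi_z(\theta_t)\langle v_z,\bar x_{t+1,0}\rangle\Big].$$
For large $C_3$, its value, gradient and Hessian are all bounded by $C_\gamma\beta'$.

**Private terms.** The function $\ell_0a^2\psi(\sqrt\kappa s/a)$ satisfies
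$$|\partial_{aa}|\le C\ell_0,\quad|\partial_{as}|\le C\sqrt{\ell_0L_0},\quad|\partial_{ss}|\le CL_0,$$
$$\partial_s=\sqrt Ba\psi',\qquad|\partial_a|\le\min\{C\ell_0a,\ 3\sqrt B|s|\}. \tag{9}$$
Including the clipping, the Hessian form of $Y_t^{b,j}$ is bounded in absolute value by
$$C\beta\big(\ell_0\|\delta x_{t,k}\|^2+L_0\|\delta w_{t,b}\|^2\big).$$
For small $\beta$, the added quadratic absorbs the negative curvature in $w_{t,b}$. Each block appears in boundedly many terms. Hence, for one constant $C_4$,
$$\text{every }F^{b,j}\text{ is }C_4L_0\text{-smooth and }C_4\ell_0\text{-weakly convex.} \tag{10}$$

**Gap.** Since $\psi(x)\le x_+$, Cauchy–Schwarz gives $Y_t^{b,j}\ge-C\beta\sqrt B\|w_{t,b}\|$. For a regular draw, the average over clients is at least $-C\beta\|w_t\|$. Adding $\frac12\|w_t\|^2$ leaves at least $-C$. Also $f(0)=0$, because $(0,\emptyset)$ is admissible. Therefore
$$f(0)-\inf f\le Ck\bar t. \tag{11}$$

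### D.4. What a Query Reveals

We simulate the oracle using only revealed keys. A group knows everything revealed in earlier rounds, and everything revealed to it in the current round. Revealing a state means revealing its $k+1$ chain keys. The root of stage 0 is revealed to all groups at the start of round 1. A query to type $(b,j)$ is processed in three steps.

1. Reveal $g_{z,b,j}$ for each known state $z$ at which $j$ is open.
2. Replace $A_t$ by $A_t^{\mathcal S_t}$, where $\mathcal S_t$ is the known set of states. Set $a_z=0$ for unknown states. Delete unknown signature keys from the cones and moves.
3. Reveal each state $z$ with $\chi(4\Omega_t)\varphi_z(\theta_t)>0$. Return the value and gradient of the modified loss.

A nonnegative differentiable coefficient has zero gradient wherever it vanishes. So the answer depends only on revealed keys. At most $K$ states are ever revealed at a stage.

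A group's view arises by exposing keys one at a time, with each choice determined by earlier keys and independent randomness. Given this view, an unrevealed key is Gaussian, with mean $\frac{c^2}{1+|I|c^2}\sum_{i\in I}g_i$ and covariance at most $(1+c^2)/d_0$ times the identity. Here $I$ is the revealed part of its family.

After step 1, inequality (5) therefore fails for a given key and clipped block with probability at most
$$\exp\big(-\eta^2d_0/(18(1+c_0^2))\big).$$
Take a union bound over keys, rounds, groups and queries, and over the output with the final pooled view. For some $d_0=Q^{O(1)}$, all these inequalities hold with probability at least $0.995$.

On this event and $\mathcal E$, every simulated answer is correct. Indeed, each $(x_t,\mathcal S_t)$ is admissible. Unknown states have $a_z=0$ near the query, because $c_k=0$ and $\eta<\lambda$.

For a signature family, let $p$ be the coefficients of the projection onto the cone of the known keys $I$. Then $s_j\le\bar p+p_j$ on $I$. Summing these inequalities and using (5) gives, for every unknown $j$,
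$$s_j\le\bar p-\frac\lambda{1+|I|}+\eta<\bar p\le\rho .$$
Near the query, this key affects neither the projection nor the move. By induction, the real and simulated runs coincide.

### D.5. Stationarity Requires the Last Stage

**Lemma 4.** Assume $\mathcal E$ and a regular draw. If every $(x_t,\mathcal S_t)$ is admissible and $\|\nabla f(x)\|\le\nu$, then $\mathcal S_{\bar t}\ne\emptyset$.

*Proof.* **Clipping is inactive.** By (9), the averaged terms $Y_t^{b,j}$ have gradient $-\sum_{z,j}r_{z,b,j}\,g_{z,b,j}$ in $\bar w_{t,b}$. The sum is over open types that were drawn, and
$$r_{z,b,j}=\frac{\beta\sqrt B}{N}a_z\psi'(\sqrt\kappa s_{z,b,j}/a_z)\ge0,\qquad\sum_jr_{z,b,j}\le\frac{1.1\beta a_z}{\sqrt B}.$$
Over all cohorts, this gradient has norm at most $C\beta$. Hence $\|w_t\|\le C\beta+C_\gamma\beta'+\nu\le1$.

Only states in $\mathcal S_t$ have $a_z>0$. So (9) bounds the averaged private gradient in $\bar x_{t,k}$ by $C\beta(\|w_t\|+\lambda\sqrt{KB})\le C\beta$. Every chain block consequently has norm below 2, and
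$$\|x_{t,l}-G_lp_l-\xi_l\|\le\nu. \tag{12}$$
Here $p$ is the amplifier's minimizer, and $-\xi_l$ is the gradient of the entry and private terms. We have $\xi_l=0$ for $0<l<k$ and $\|\xi_k\|\le1/20$.

We show by induction that every entry gate equals one. This holds for $E_0$. Suppose it holds for $E_t$.

**The amplifier saturates.** Suppose $l$ is the first index with $\|p_l\|_l<1$. Then $\mu_l=0$, and $D_l(z)\ge0$ for every state by (7). Let $q\ge0$ have $\|q\|_l=1$ and support of size at most $K$. Summing $q_zD_l(z)$, and using (6), (12) and $\lambda\sum_zq_z\le\nu$, gives
$$\tfrac14\langle p_{l-1},q\rangle_l+\langle G_lq,\xi_l\rangle\le4\nu. \tag{13}$$

If $l=0$, take $q=e_z/\|e_z\|_0$ for any state $z$. The vector $\xi_0/\beta'$ is a convex combination of the vectors $g_{t,0,z'}/c_0$. By (6), the left side of (13) is at least $\beta'/2$.

If $l\ge1$, take $q=p_{l-1}/\|p_{l-1}\|_l$. The left side is then at least $1/8-1.1/20$. Both cases contradict (13).

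Thus $\|p_l\|_l=1$ for all $l$, and in particular $\mathcal S_t\ne\emptyset$. Since $c_k=0$, (12) places $(a_z)_{z\in\mathcal S_t}$ within $0.1$ of the unit vector $p_k$. Hence $\sum_za_z^2\ge1/2$.

**The next gate opens.** The quadratic terms of $f$ have gradient $d_bw_{t,b}$, where $1\le d_b\le1+1.1L_0/B\le3$. Take inner products of the stationarity condition with the $v$'s of the states in $\mathcal S_t$. This gives
$$\zeta_{z,b}=\frac1{d_b}\sum_jr_{z,b,j}(e_*+e_j)+\delta_{z,b},\qquad\Big(\sum_{z,b}\|\delta_{z,b}\|^2\Big)^{1/2}\le C(C_\gamma\beta'+\nu)\le\frac\gamma{14}.$$

Let $a_z>0$ and $u=\gamma a_z/\sqrt B$. We claim that $\|\delta_{z,b}\|\le u$ implies $\alpha_{z,b}=1$. If not, then $\rho_{z,b}<u$, so every open score is below $2u$. Every open score is also at least $-2u$, because $r\ge0$.

Since $B\ge\kappa$, all these scores lie in the range where $\psi'=1$. By (3), $\sum_jr_{z,b,j}\ge\beta a_z/(20\sqrt B)=12u$. Every open score is then at least $4u-2u=2u$, a contradiction.

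A state with $\alpha_z<47/48$ must therefore have $\sum_b\|\delta_{z,b}\|^2\ge\gamma^2a_z^2/48$. Such states contribute at most $48/196<1/4$ to $\sum_za_z^2$. Thus $\Omega_t\ge1/4$, and the next gate equals one. ∎

### D.6. Counting Rounds

Consider the simulated run with a regular draw. Fix an epoch whose root is first revealed in round $u_0$, and suppose that the next root is first revealed in round $u_1$.

**Lemma 5.** Either $u_1-u_0\ge W/600$, or at least $N/384000$ handovers occur between rounds $u_0$ and $u_1$.

*Proof.* Suppose there are fewer handovers. Label a client $*$ if it moves in this interval, and otherwise label it by its group. At most $B/24$ cohorts have more than $m/16000$ stars. Call the other cohorts *good*. The labelling of a good cohort $b$ is a guess $P^b$.

Let $\pi_b[i]$ be the mass that $\pi_b$ puts on label $i$, and define the linear function
$$V_i(\theta)=\sum_{b\text{ good}}\big(\langle P^b,Z_b\rangle+\pi_b[i]\big).$$
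We have $|V_i-V_{i'}|\le B$. We also have $V_i\le\Phi+B$, using the empty guess in the remaining cohorts. Rounding to a state changes each of $V_i$ and $\Phi$ by at most $B/400$.

A move changes $V_i$ by
$$\sum_{b\text{ good}}\sum_jq_{b,j}\Big[(\pi_b^\top P^b)_j+\mathbf 1\{j\text{ has label }i\}-\pi_b[i]\Big].$$
From the definition of $P^b$, the bracket is

- always at least $-7/4$;
- at least $0$ if $j$ has label $i$;
- at least $1/4$ if $j$ has label $*$, or has label $i$ with $i$ light.

Since groups have at most $N/2$ clients, label $i$ fails to be light in at most $5B/6$ cohorts. A move of positive weight has $\sum_b(1-\alpha_b)<B/24$. If such a move uses only current clients of group $i$, it raises $V_i$ by at least
$$\frac B4\Big(1-\frac56-\frac1{24}-\frac1{24}\Big)=\frac B{48}. \tag{14}$$

We claim that every state $z$ at position $\sigma$ of this epoch, known to group $i$ in a round $u\in[u_0,u_1]$, satisfies
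$$\Phi(z)\le\Phi(\mathrm{root})+\frac{3\sigma B}{400},\qquad V_i(z)\ge\frac{7\sigma B}{400}-3B(u-u_0). \tag{15}$$

Use induction over rounds and queries. Both bounds hold at the root. Every other revealed state is the rounding of a convex combination of memories $z\oplus q_z$ with $\omega_z>0$. The first bound follows from (4) and convexity. For the second, consider each parent $z$.

If $z$ was first revealed in the current round, all its known signature keys came from current clients of group $i$. So (14) applies.

If $z$ was revealed in an earlier round, it satisfies the current bound with slack at least $3B-B=2B$. Its move loses at most $7B/4$, which leaves more than $B/48$.

Averaging preserves the gain $B/48$, and rounding leaves at least $7B/400$. This proves (15).

A state at position $W-1$ is known by round $u_1$. Combining (15) with $V_i\le\Phi+B$ gives
$$\frac{W-1}{100}\le3(u_1-u_0)+1+\frac{\Phi(\mathrm{root})}{B}.$$
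The last term is $O(m\log N)$. Taking $C_2$ large proves the lemma. ∎

Different epochs use disjoint transitions between rounds. If stage $\bar t$ is revealed, Lemma 5 gives
$$\frac{\bar t}W\le\frac{600\,\mathcal U}{W}+\frac{384000\,h\,\mathcal U}{N}.$$
Since $B\ge h\log N$, we have $hW/N\le C$. Therefore
$$\bar t\le C\,\mathcal U. \tag{16}$$

### D.7. Rescaling

Replace each loss $F$ by $(\varepsilon R/\nu)F(x/R)$, where $R=C_4L_0\varepsilon/(\nu L)$. The gradient threshold $\nu$ becomes $\varepsilon$, and (10) becomes Assumption 1. By (11), a regular draw has initial gap at most $C\varepsilon^2\sqrt B\,k\bar t/\sqrt{L\ell}$.

Let $\bar t$ be the largest multiple of $W$ not exceeding $H/(C\sqrt Bk)$. Then Assumption 3 holds and $\bar t\le Q$. The hypothesis $H\ge CN\log^2Q$ ensures $\bar t\ge W$. Hence
$$\bar t=\Omega\big(H/(\sqrt B\log Q)\big).$$
The dimension is $(\bar t+1)(k+1+B)d_0=Q^{O(1)}$, and the losses ignore any further coordinates.

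The event $\mathcal E$ and all the blindness inequalities hold together with probability at least $0.99$. Fix keys for which this remains true conditionally. They satisfy $\mathcal E$ and determine the distribution of losses.

With probability at least $0.98$, the draw is regular and all the blindness inequalities hold. Success then requires revealing stage $\bar t$, by Lemma 4. By (16), this is impossible for the value of $\mathcal U$ in the theorem. ∎

## Appendix E: Proof of Corollary 1

Algorithm 1 makes $\widetilde O(H)\le Q$ queries per client, so the two theorems give the number of rounds.

For the time lower bound, treat the delays as shared randomness. A scheme that stops by time $T$ has at most $T/c_g+1$ rounds, and Theorem 2 applies.

For the upper bound, a round of Algorithm 1 has expected length $O(c_g)+\widetilde O(\bar\tau\sqrt{\kappa+h})=\widetilde O(c_g)$. Stop it at twelve times the resulting bound on its expected total time. By Markov's inequality, it still succeeds with probability at least $3/4-1/12=2/3$. ∎
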